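# The best improvement on the empirical poverty index that the poverty axioms allow

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the empirical Foster–Greer–Thorbecke index of aversion $\alpha$ can be improved by an estimator that is itself a poverty measure, meaning that it obeys the poverty axioms of a given order $\gamma$ on every sample. In a regular parametric model we prove an information bound for all such estimators, in which the score is replaced by its projection on a convex cone. When the target is strictly increasing in the poverty ordering, we construct one estimator that obeys the axioms exactly and attains the bound at every parameter value.

For lognormal incomes, with $\alpha=0$ or $\alpha\ge1$, there are three regimes. If $\gamma<\alpha$, a fixed fraction of the sample can be saved. If $\gamma=\alpha$, only a bounded number of observations can be saved. If $\gamma>\alpha$, a mean square error of order $1/n$ is impossible. We also show that efficiency under the axioms is not a local property of the model.

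**Key words and expressions:** poverty ordering, transfer axiom, information bound, asymptotic efficiency, deficiency.

## 1. Introduction and definition of the estimator

Let $X>0$ be an income with a density, $z>0$ a poverty line and $\alpha\ge0$. The index of Foster, Greer and Thorbecke [8] is
$$P(z,\alpha)=\mathbb E\,\phi_z^\alpha(X),\qquad \phi_z^\alpha(x)=(1-x/z)^\alpha\,\mathbf 1\{x<z\}.$$
From an independent sample $X_1,\dots,X_n$ it is usually estimated by $\widehat P_n(z,\alpha)=n^{-1}\sum_i\phi_z^\alpha(X_i)$. This estimator has variance $V_0/n$, where
$$V_0=P(z,2\alpha)-P(z,\alpha)^2 .$$

Ciss, Deme and Dhaker [4] look for an estimator whose limiting variance is a fraction $e<1$ of $V_0$. For a bias-reduced estimator with kernel $K$ they state the limit $(\int K^2)P(z,2\alpha)-P(z,\alpha)^2$. This formula cannot be correct, since at $\alpha=0$ it is negative whenever $P(z,0)>\int K^2$. In fact a sample mean is efficient in a nonparametric model [16, Chapter 25], and smoothing helps only at second order [2, 14].

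A ratio $e<1$ therefore requires a model, and parametric income models are in common use [12]. But a fitted index is in general no longer a poverty measure. Suppose that the lognormal maximum likelihood estimate of the headcount $P(z,0)$ is 80%. If one income tends to zero, the estimate falls to $\Phi((n-1)^{-1/2})\approx50\%$, where $\Phi$ is the standard normal distribution function. We ask how small $e$ can be for an estimator that obeys the axioms of poverty measurement.

Following Atkinson [1] and Foster and Shorrocks [9], fix $\gamma\ge0$. For samples $x,x'$ of size $n$, write
$$x\preceq x'\iff \sum_i\phi_t^\gamma(x_i)\le\sum_i\phi_t^\gamma(x_i')\quad\text{for all }0<t\le z. \tag{1.1}$$
Call a measurable estimator $T$ **coherent** if $x\preceq x'$ implies $T(x)\le T(x')$.

For $\gamma=0$, coherence says that $T$ is symmetric, ignores the incomes of the non-poor, and does not rise when an income rises. For $\gamma=1$, it says that $T$ is a nondecreasing Schur-convex function of the poverty gaps. These are the weak forms of Sen's monotonicity and transfer axioms [15]. Larger values of $\gamma$ are more demanding, because for $\gamma<\alpha$
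$$\phi_z^\alpha=\int_0^z\phi_t^\gamma\,\rho(t)\,dt,\qquad \rho(t)=\frac{t^\gamma(z-t)^{\alpha-\gamma-1}}{z^\alpha \mathrm B(\gamma+1,\alpha-\gamma)}>0. \tag{1.2}$$
In particular, $\widehat P_n(z,\alpha)$ is coherent when $\gamma\le\alpha$.

The closest earlier work constrains an influence function or an estimating equation. Hampel's problem [11] minimizes the variance over bounded influence functions, and Cowell and Victoria-Feser [5] study the influence functions of poverty indices. Bickel and Lehmann [3] compare order-preserving measures of location. Feng, Kao, Xu and Samworth [7] show that the monotone projection of the score is optimal among convex M-estimators.

Here nothing is assumed about the estimator except coherence, and two difficulties follow. First, coherence need not pass to expectations: $\widehat P_n(z,1)^{1/2}$ is coherent for $\gamma=1$, yet a mean-preserving spread of the distribution of the poor lowers its mean. Second, the usual one-step estimator need not be coherent, even when its influence function has the right shape.

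Our general results hold on any sample space, with the functions $\phi_t^\gamma$ in (1.1) replaced by a class $\mathcal G$. Write $Q\phi=\int\phi\,dQ$. We make the following hypotheses for every law $Q$ in the model.

- $(\mathbf H_1)$ $\mathcal G$ is a countable class of measurable functions with values in $[0,1]$, and is Glivenko–Cantelli for every probability law.
- $(\mathbf H_2)$ All members of $\mathcal G$ vanish on a set $N$ with $Q(N)>0$.
- $(\mathbf H_3)$ For each $\varepsilon>0$ there is a set $B$ with $Q(B)<\varepsilon$ such that $Q\phi$ is bounded away from zero on $\mathcal G_B=\{\phi\in\mathcal G:\phi\not\equiv0\text{ outside }B\}$.

In (1.1), rational $t$ suffice by left continuity. We always assume that income laws have a density and that $0<Q(X<z)<1$. The hypotheses then hold with $N=[z,\infty)$ and $B=(0,b]$, where $0<Q(B)<\varepsilon$. For positive densities they also hold for the multidimensional orderings of [6], generated by the products $\prod_j\phi_{t_j}^{\gamma_j}(x_j)$, with $B=\{\min_jx_j\le b\}$.

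Let $(Q_\theta)$ be a model indexed by an open set $\Theta\subset\mathbb R^k$, with score $\dot\ell_\theta$. Let $\nu(\theta)$ be the real quantity to be estimated. Dots denote gradients in $\theta$, and norms and inner products are those of $L^2(Q_\theta)$. Let $\mathcal C_\theta$ be the closed convex cone generated by the functions $\phi-Q_\theta\phi$, $\phi\in\mathcal G$. Our bound is
$$V(\theta)=\min\big\{\|\psi\|^2:\ \psi\in\mathcal C_\theta,\ \langle\psi,\dot\ell_\theta\rangle=\dot\nu(\theta)\big\},\qquad\min\emptyset=\infty. \tag{1.3}$$
When $V(\theta)$ is finite, $\psi_\theta^*$ denotes the unique minimizer.

To define the estimator, enumerate $\mathcal G$ as $\phi_1,\phi_2,\dots$ and fix an integer $J$. For $j\le J$ put $m_j(\theta)=Q_\theta\phi_j$ and $\widehat m_j=n^{-1}\sum_i\phi_j(X_i)$. Let $w(\theta)$ minimize
$$\operatorname{Var}_\theta\Big(\sum_{j\le J}w_j\phi_j\Big)+\frac{|w|^2}{J}\quad\text{subject to}\quad w\ge0,\quad\sum_{j\le J}w_j\dot m_j(\theta)=\dot\nu(\theta). \tag{1.4}$$
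For a compact set $S\subset\Theta$ and constants $A,\delta>0$, define
$$T=\max_{\theta\in S}\ \min\Big\{\nu(\theta)+w(\theta)\cdot(\widehat m-m(\theta)),\ \ \nu(\theta)+\delta-A\max_{j\le J}\big(m_j(\theta)-\widehat m_j\big)_+\Big\}. \tag{1.5}$$
This is a continuous nondecreasing function of the empirical indices $\widehat m_1,\dots,\widehat m_J$, so it is coherent. Section 4.1 shows that it is well defined for large $J$ under conditions $\mathbf C_1$ and $\mathbf C_2$ below.

## 2. Main results

We use the following conditions on the model.

- $\mathbf C_1$: The square root of the density of $Q_\theta$ is continuously differentiable in $\theta$ as an element of $L^2$, and $\nu$ is continuously differentiable.
- $\mathbf C_2$: The target is strictly increasing in the ordering:
  - (i) if $\theta\ne\theta'$ and $m_j(\theta)\le m_j(\theta')$ for all $j\ge1$, then $\nu(\theta)<\nu(\theta')$;
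  - (ii) if $h\ne0$ and $h\cdot\dot m_j(\theta)\le0$ for all $j\ge1$, then $h\cdot\dot\nu(\theta)<0$.
- $\mathbf C_3$: The incomes of the poor identify $\theta$. That is, distinct parameters give distinct restrictions of $Q_\theta$ to $(0,z)$, and $(h\cdot\dot\ell_\theta)\mathbf 1\{x<z\}\neq0$ in $L^2(Q_\theta)$ for $h\ne0$.
- $\mathbf C_4$: $\theta=(\mu,\sigma)$ and $\log(X/z)=\mu+\sigma\epsilon$, where $\epsilon$ has a known positive, log-concave, $C^1$ density $q$ with $\int(1+y^4)(q'/q)^4q\,dy<\infty$.

Models satisfying $\mathbf C_4$ have the differentiability required in $\mathbf C_1$. They include the lognormal, Fisk and Weibull families. They also include the Singh–Maddala, Dagum, generalized gamma and generalized beta (second kind) families with their remaining shape parameters fixed.

For a sequence of estimators $T_n$, write $R_n(\theta)=n\,\mathbb E_\theta(T_n-\nu(\theta))^2$.

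### 2.1 The information bound and its attainment

**Theorem 1.** *Assume $\mathbf C_1$. Every sequence of coherent estimators satisfies*
$$\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{|\theta'-\theta|\le c/\sqrt n}R_n(\theta')\ge V(\theta)\quad\text{for every }\theta, \tag{2.1}$$
$$\limsup_{n\to\infty}R_n(\theta)\ge V(\theta)\quad\text{for Lebesgue-almost every }\theta. \tag{2.2}$$

**Theorem 2.** *Assume $\mathbf C_1$ and $\mathbf C_2$. Then $V$ is finite, and there is one sequence of coherent estimators of the form (1.5) such that, for every $\theta\in\Theta$,*
$$n\,\mathbb E_\theta\Big(T_n-\nu(\theta)-\frac1n\sum_i\psi^*_\theta(X_i)\Big)^2\longrightarrow0. \tag{2.3}$$
*It gives equality in (2.1) and (2.2) at every $\theta$.*

The proofs rest on three lemmas. Let $\Pi$ be the projection on $\mathcal C_\theta$, and let $L_0^2$ be the space of centred square-integrable functions. Put
$$I_\theta(h)=\|\Pi(h\cdot\dot\ell_\theta)\|^2,\qquad \mathcal D_\theta=\{u\in L^2_0(Q_\theta):\langle u,\phi\rangle\ge0\text{ for all }\phi\in\mathcal G\}.$$
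The quantity $I_\theta(h)$ takes the place of the Fisher information in direction $h$.

**Lemma 1.** *Assume $\mathbf C_1$.*

*(a) $V(\theta)=\sup\{1/I_\theta(h):h\cdot\dot\nu(\theta)=1\}$, with $\sup\emptyset=0$. Both $I_\theta(h)$ and $V(\theta)$ are measurable in $\theta$.*

*(b) Let $\nu(\theta)=Q_\theta g$ with $g$ bounded and $g-\nu(\theta)\in\mathcal C_\theta$. Suppose that, for some $\lambda\in\mathbb R^k$, the function $u=g-\nu(\theta)-\lambda\cdot\dot\ell_\theta$ lies in $\mathcal D_\theta$ and satisfies $\langle u,g\rangle=0$. Then $V(\theta)=\operatorname{Var}_\theta g$.*

Say that laws $Q_n$ have *direction* $s\in L_0^2(Q_\theta)$ if $\sqrt n(\sqrt{dQ_n}-\sqrt{dQ_\theta})\to\frac12s\sqrt{dQ_\theta}$ in $L^2$. Call a set of samples *increasing* if its indicator is coherent.

**Lemma 2.** *If $Q_n,Q_n'$ have directions $s,s'$ and the sets $E_n$ are increasing, then*
$$\limsup_n\big[Q_n'^{\otimes n}(E_n)-Q_n^{\otimes n}(E_n)\big]\le2\Phi\big(\tfrac12\|\Pi(s'-s)\|\big)-1 .$$

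**Lemma 3.** *Assume $\mathbf C_1$ and $\mathbf C_2$. For each compact $S\subset\Theta$ there are $J_0$ and $A,c>0$ such that, for $J\ge J_0$ and $\theta,\theta'\in S$,*
$$\nu(\theta')-\nu(\theta)+c|\theta'-\theta|\le A\max_{j\le J}\big(m_j(\theta')-m_j(\theta)\big)_+. \tag{2.4}$$
*Moreover, every vector within distance $c$ of $\dot\nu(\theta)$ equals $\sum_{j\le J_0}w_j\dot m_j(\theta)$ for some $w\ge0$ with $|w|_1\le A$.*

We now return to the ordering (1.1). From here on, $g=\phi_z^\alpha$ and $\nu(\theta)=Q_\theta g=P(z,\alpha)$ in all statements about poverty indices. Put $e(\theta)=V(\theta)/V_0(\theta)$.

**Corollary 1.** *Let $0\le\gamma<\alpha$, and assume $\mathbf C_1$ and $\mathbf C_3$. Then $\mathbf C_2$ holds, so the optimal ratio $e(\theta)$ is attained at every $\theta$. One has $e(\theta)\le1$, with equality if and only if $g-\nu(\theta)=\lambda\cdot\dot\ell_\theta$ almost surely on $\{x<z\}$ for some $\lambda$.*

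The equality condition says that $\widehat P_n$ is already efficient for data censored at $z$. Thus, when $\gamma<\alpha$, a coherent estimator improves on $\widehat P_n$ whenever the censored data leave room for improvement.

**Corollary 2.** *Let $\alpha=0$ or $\alpha\ge1$, and assume $\mathbf C_4$. Then $e\equiv1$ if $\gamma=\alpha$, and $e\equiv\infty$ if $\gamma>\alpha$. In the lognormal model, $e<1$ everywhere if $\gamma<\alpha$.*

### 2.2 The critical case $\gamma=\alpha$

This case includes the headcount under monotonicity and the poverty gap under the transfer axiom. Here the identity $e=1$ can be sharpened to an inequality valid for every $n$.

**Theorem 3.** *Let $\gamma=\alpha$, with $\alpha=0$ or $\alpha\ge1$, and assume $\mathbf C_4$. Let $\pi$ be a probability density on $\Theta$ whose square root is $C^1$ with compact support. There is a constant $C$ such that, for all $n$ and all coherent $T$ with values in $[0,1]$,*
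$$\int\Big[\mathbb E_\theta(T-\nu)^2-\mathbb E_\theta(\widehat P_n-\nu)^2\Big]\pi\,d\theta\ \ge\ \frac12\int\mathbb E_\theta(T-\widehat P_n)^2\,\pi\,d\theta-\frac C{n^2}.$$

Truncation to $[0,1]$ preserves coherence and does not increase the risk. Hence there is a fixed integer $n_0$ such that, for $n\ge n_0$, the empirical index from $n+n_0$ observations has smaller average risk than every coherent estimator from $n$ observations. Moreover, a coherent estimator in $[0,1]$ that is as good as $\widehat P_n$ differs from it by $O(1/n)$ in root mean square, which is the weight of a bounded number of households.

The order $n^{-2}$ is sharp. On a compact set of parameters, $(1-a/n)\widehat P_n$ gains that order for small $a>0$.

The proof uses the following lemma.

**Lemma 4.** *Under the assumptions of Theorem 3, there is a $C^1$ map $\lambda:\Theta\to\mathbb R^2$ such that $u_\theta=g-\nu(\theta)-\lambda(\theta)\cdot\dot\ell_\theta$ has the following properties.*

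*(a) $u_\theta\in\mathcal D_\theta$ and $\langle u_\theta,g\rangle=0$.*

*(b) With $\Delta=T-\widehat P_n$, and $C$ independent of $n$, $T$ and $\theta\in\operatorname{supp}\pi$,*
$$\mathbb E_\theta\Big[\Delta\sum_iu_\theta(X_i)\Big]\ge-C\big((\mathbb E_\theta\Delta^2)^{1/2}+n^{-1}\big).$$

The last theorem shows that coherence can tie together the behaviour of an estimator at two distant laws.

**Theorem 4.** *Let $\gamma=\alpha=0$. Let $Q_1,Q_2$ have continuous distribution functions with $F_1<F_2$ on $(0,z)$ and $F_1(z)=F_2(z)=\nu\in(0,1)$. Suppose that coherent estimators satisfy*
$$T_n=\nu+\frac1n\sum_i\psi_j(X_i)+o_P(n^{-1/2})\quad\text{under }Q_j,\qquad\psi_j\in L^2_0(Q_j),\quad j=1,2.$$
*Then $\psi_j=c\,(\mathbf 1\{x<z\}-\nu)$ $Q_j$-almost surely, with the same constant $c\ge0$ for both $j$.*

**Remark 1.** The global condition $\mathbf C_2$(i) cannot be dropped from Theorem 2. Take $\gamma=\alpha=0$ and lognormal incomes with $\sigma$ known. Then $\mathbf C_2$ holds. The score of the data censored at $z$ is nondecreasing, so $\psi^*_\theta$ is a negative multiple of it and is not constant below $z$. Now let $\sigma\in\{1,2\}$, so that $\Theta$ consists of two intervals. The bound $V$ and condition $\mathbf C_2$(ii) are unchanged, and $\sigma$ can be identified with exponentially small error probability. Nevertheless, Theorem 4 makes (2.3) impossible.

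**Remark 2.** In Corollary 1, one may clip $T_n$ to the interval $\widehat P_n\pm n^{-1/2}\log n$. This preserves coherence. It also preserves (2.3), because $n(T_n-\widehat P_n)^2$ is uniformly integrable under each $Q_\theta$. The clipped estimator is consistent, almost surely and in mean square, under every income law, inside or outside the model.

**Remark 3.** Theorem 1 also holds for continuous laws on $\mathbb R$ and $\mathcal G=\{\mathbf 1\{x>t\}:t\in\mathbb Q\}$, as noted after the proof of Lemma 2. For a location parameter, $1/V$ is then the antitonic information of [7]. So in the location model, their bound for convex M-estimators applies to all symmetric estimators that are nondecreasing in each observation.

## 3. A worked example

Take $z=1$ and $\alpha=1$. Let the density be $abx^{b-1}$ on $(0,1)$, and $1-a$ times a fixed density above $1$, where $0<a<1$ and $b>0$. Then
$$\nu=\frac a{b+1},\qquad V_0=\frac{2a}{(b+1)(b+2)}-\nu^2 .$$

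**Monotonicity only ($\gamma=0$).** The projection of $g-\nu$ on the scores is
$$\frac{\mathbf 1\{x<1\}+b^2(\log(1/x))_+}{(b+1)^2}-\nu .$$
It belongs to $\mathcal C_\theta$, so it is $\psi_\theta^*$, and
$$V=V_0-\frac{ab}{(b+2)(b+1)^4}.$$
A coherent estimator with this influence function is $HW/(H+W)$, with $0/0=0$. Here $H$ is the empirical headcount and $W=n^{-1}\sum_i(\log(1/X_i))_+$ is the Watts index. If $b$ is known, $H/(b+1)$ is efficient and $V=a(1-a)/(b+1)^2$.

**With the transfer axiom ($\gamma=1$).** For $t\le1$,
$$\mathbb E(t-X)_+=\nu t^{b+1},\qquad \operatorname{Cov}\big((t-X)_+,g(X)\big)=\nu t^{b+1}\Big(1-\nu-\frac{bt}{b+2}\Big).$$
Subtracting a multiple of the score for $a$ from $g-\nu$ therefore gives a function $u$ with
$$\langle u,(t-\cdot)_+\rangle=\frac{b\,\nu}{b+2}\,t^{b+1}(1-t).$$
This is nonnegative and vanishes at $t=1$. By Lemma 1(b), $V=V_0$, even if $b$ is known.

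At $a=1/2$ and $b=1$, the exact values of $e$ are as follows.

| | Monotonicity | Monotonicity and transfers |
|---|---|---|
| $b$ unknown | 9/10 | 1 |
| $b$ known | 3/5 | 1 |

## 4. Details of the proofs

### 4.1 Construction of the estimator

**Proof of Lemma 3.** Suppose that (2.4) fails with $J=A=1/c=i$ at points $\theta_i\ne\theta_i'$, for every integer $i$. Put $d_i=|\theta_i'-\theta_i|$. Since $\nu$ is Lipschitz on $S$,
$$\liminf_i\frac{\nu(\theta_i')-\nu(\theta_i)}{d_i}\ge0,\qquad\limsup_i\frac{m_j(\theta_i')-m_j(\theta_i)}{d_i}\le0\quad\text{for every }j.$$
Pass to a subsequence along which $\theta_i$, $\theta_i'$ and $(\theta_i'-\theta_i)/d_i$ converge. If the first two limits differ, $\mathbf C_2$(i) is contradicted. If they agree, $\mathbf C_2$(ii) is contradicted. This proves (2.4) for some $J_0$, and hence for all larger $J$.

Apply this result to a compact neighbourhood of $S$ and differentiate. For $\theta\in S$ and all $h$,
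$$h\cdot\dot\nu(\theta)+c|h|\le A\max_{j\le J_0}(h\cdot\dot m_j(\theta))_+.$$
The left side is the support function of the ball of radius $c$ about $\dot\nu(\theta)$. The right side is that of the convex hull of $0,A\dot m_1(\theta),\dots,A\dot m_{J_0}(\theta)$. So the hull contains the ball. ∎

**The weights.** By Lemma 3, problem (1.4) is feasible for $J\ge J_0$. Its solution is unique and bounded on $S$.

Nearly feasible weights can be made feasible. Let $w\ge0$ have defect $r=\dot\nu(\theta)-\sum_jw_j\dot m_j(\theta)$ with $0<|r|\le c$, and put $\varepsilon=|r|/c$. Lemma 3 gives weights $w'$ representing $\dot\nu(\theta)+(1-\varepsilon)r/\varepsilon$. Then $(1-\varepsilon)w+\varepsilon w'$ is feasible, and its $\ell^1$ distance from $w$ is at most $\varepsilon(|w|_1+A)$. This has two consequences.

First, $w(\theta)$ is continuous on $S$. Indeed, if $\theta_i\to\theta$, every limit point of $w(\theta_i)$ is feasible at $\theta$. It is also optimal, since $w(\theta)$ can be made feasible at $\theta_i$ at a vanishing cost.

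Second, put $\psi_{J,\theta}=\sum_{j\le J}w_j(\theta)(\phi_j-m_j(\theta))$. Approximate $\psi_\theta^*$ by finite nonnegative combinations and make these feasible. This gives $\limsup_J\|\psi_{J,\theta}\|^2\le V(\theta)$. Since $\psi^*_\theta$ has least norm in a convex set containing $\psi_{J,\theta}$,
$$\|\psi_{J,\theta}-\psi^*_\theta\|^2\le\|\psi_{J,\theta}\|^2-V(\theta)\longrightarrow0\qquad(J\to\infty). \tag{4.1}$$

### 4.2 Proofs of the main results

**Proof of Lemma 1.** (a) Let $\Gamma(b)$ be the minimum (1.3) with $b\in\mathbb R^k$ in place of $\dot\nu(\theta)$. The function $\Gamma$ is convex, and $\Gamma(0)=0$. It is lower semicontinuous, because bounded closed convex subsets of $L^2$ are weakly compact. Also,
$$\sup_b\{2h\cdot b-\Gamma(b)\}=\sup_{\psi\in\mathcal C_\theta}\{2\langle\psi,h\cdot\dot\ell_\theta\rangle-\|\psi\|^2\}=I_\theta(h).$$
By Fenchel duality, $V(\theta)=\sup_h\{2h\cdot\dot\nu(\theta)-I_\theta(h)\}$. Optimizing the length of $h$ gives the formula.

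The supremum over $\psi$ may be restricted to finite combinations, so $I_\theta(h)$ is lower semicontinuous in $\theta$. It is continuous in $h$, so rational $h$ suffice in the supremum for $V$. This proves measurability.

(b) The function $\bar g=g-\nu(\theta)$ is feasible in (1.3). If $\psi$ is also feasible, then $\psi-\bar g$ is orthogonal to the scores. Hence
$$\langle\psi-\bar g,\bar g\rangle=\langle\psi-\bar g,u\rangle=\langle\psi,u\rangle\ge0,$$
and $\|\psi\|\ge\|\bar g\|$. ∎

**Proof of Lemma 2.** Write $Q=Q_\theta$. We use a standard consequence of local asymptotic normality [16, Lemma 25.14]: for sequences with directions $s_1,s_2$, the total variation distance between the $n$-fold products tends to
$$2\Phi(\|s_1-s_2\|/2)-1. \tag{4.2}$$
Moreau's decomposition gives $s'+u=s+\Pi(s'-s)$ for some $u\in\mathcal D_\theta$. We show that a move in a direction close to $u$ can be realized by making the sample poorer.

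Fix $\varepsilon>0$. By $(\mathbf H_3)$, choose $B$ with $\|u\mathbf 1_B\|\le\varepsilon$, and $b\in(0,1]$ with $Q\phi\ge b$ on $\mathcal G_B$. Removing $N$ from $B$ does not change $\mathcal G_B$, so assume $B\cap N=\emptyset$. Let $u_1$ equal $|u|$ on $B$ and $u$ elsewhere. Truncate $u_1$ to a bounded function $u_2$ with $\|u_2-u_1\|\le\varepsilon b/2$, and set
$$\tilde u=u_2+\varepsilon-\frac{Qu_2+\varepsilon}{Q(N)}\mathbf 1_N .$$
Then $\tilde u$ is bounded and centred, and $\tilde u\ge0$ on $B$. Also $\|\tilde u-u\|\le C\varepsilon$, with $C$ depending only on $Q(N)$. Since $u_1\ge u$, and each $\phi$ is nonnegative and vanishes on $N$,
$$\langle\tilde u,\phi\rangle\ge\varepsilon b/2\qquad(\phi\in\mathcal G_B). \tag{4.3}$$

Choose a bounded centred $\tilde s$ with $\|\tilde s-s'\|\le\varepsilon$. Put $a=Q\tilde u_+=Q\tilde u_-$ and $L_\pm=\tilde u_\pm Q/a$. (If $a=0$, take the two samples below equal.) For large $n$ there is a probability law $L_n$ such that
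$$\Big(1+\frac{\tilde s}{\sqrt n}\Big)Q=\Big(1-\frac a{\sqrt n}\Big)L_n+\frac a{\sqrt n}L_-,\qquad\Big(1+\frac{\tilde s+\tilde u}{\sqrt n}\Big)Q=\Big(1-\frac a{\sqrt n}\Big)L_n+\frac a{\sqrt n}L_+ .$$
Draw samples $X,X'$ from these two laws as follows. Mark each index independently with probability $a/\sqrt n$. At an unmarked index take $X_i=X_i'\sim L_n$. At a marked index take $X_i\sim L_-$ and $X_i'\sim L_+$.

If $\phi\notin\mathcal G_B$, then $\phi(X_i)=0$ at every marked index, because $L_-(B)=0$. Hence $\sum_i\phi(X_i)\le\sum_i\phi(X_i')$.

The number of marked indices tends to infinity in probability. By $(\mathbf H_1)$, the average of $\phi(X_i')-\phi(X_i)$ over them tends in probability to $\langle\tilde u,\phi\rangle/a$, uniformly in $\phi$. With (4.3), this handles $\mathcal G_B$ and gives $\mathbb P(X\preceq X')\to1$.

Therefore $\mathbb P(X\in E_n)\le\mathbb P(X'\in E_n)+o(1)$. Apply (4.2) to the pairs $(s',\tilde s)$ and $(\tilde s+\tilde u,s)$, and let $\varepsilon\to0$. ∎

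In the setting of Remark 3, take instead for $\tilde u$ the conditional expectation of $u$ on a fine finite partition into intervals. It is bounded and still lies in $\mathcal D_\theta$. The two laws are then stochastically ordered, and the quantile coupling gives $X\preceq X'$.

**Proof of Theorem 1.** We combine Lemma 2 with the averaging argument of Ziv and Zakai [17]. The two conclusions are the constrained forms of the classical theorems of Hájek and Le Cam [16, Chapter 8].

Fix $h$ with $h\cdot\dot\nu(\theta)=1$, and put $\kappa=I_\theta(h)^{1/2}$ and $Z_n=\sqrt n(T_n-\nu(\theta))$. Let $\mathbb P_\tau$ be the law of the sample at $\theta+\tau h/\sqrt n$. For $0<2r<c$,
$$\int_0^c\mathbb P_\tau(|Z_n-\tau|\ge r)\,d\tau\ge\int_0^{c-2r}\big[\mathbb P_\tau(Z_n\ge\tau+r)+\mathbb P_{\tau+2r}(Z_n<\tau+r)\big]d\tau .$$
The set $\{Z_n\ge\tau+r\}$ is increasing. By Lemma 2, the bracket has lower limit at least $2\Phi(-r\kappa)$. Multiply by $2r$, integrate in $r$ and use Fatou's lemma:
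$$\liminf_n\frac1c\int_0^c\mathbb E_\tau(Z_n-\tau)^2d\tau\ge\int_0^{c/2}\Big(1-\frac{2r}c\Big)4r\,\Phi(-r\kappa)\,dr .$$
The right side increases to $\kappa^{-2}\in(0,\infty]$ as $c\to\infty$. Moreover, $\sqrt n(\nu(\theta+\tau h/\sqrt n)-\nu(\theta))\to\tau$ uniformly on $[0,c]$. Lemma 1(a) now gives (2.1).

Suppose that (2.2) fails. By Lemma 1(a) and a countable decomposition, there are fixed $h$, $\kappa>0$, $v<\kappa^{-2}$ and $n_0$, and a compact set $S$ of positive measure, such that on $S$
$$h\cdot\dot\nu(\theta)>1,\qquad I_\theta(h)<\kappa^2,\qquad R_n(\theta)\le v\quad(n\ge n_0).$$
Put $Z_{n,\theta}=\sqrt n(T_n-\nu(\theta))$ and $\theta_n=\theta+2rh/\sqrt n$. For $\theta\in S$ and large $n$, the inequality $Z_{n,\theta}<r$ implies $Z_{n,\theta_n}<-r$. Lemma 2 gives
$$\liminf_n\big[\mathbb P_\theta(Z_{n,\theta}\ge r)+\mathbb P_{\theta_n}(Z_{n,\theta_n}<-r)\big]\ge2\Phi(-r\kappa).$$
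Integrate over $S$. The symmetric difference of $S$ and $S+2rh/\sqrt n$ has measure tending to zero, so
$$\liminf_n\int_S\mathbb P_\theta(|Z_{n,\theta}|\ge r)\,d\theta\ge2|S|\,\Phi(-r\kappa).$$
Integration against $2r\,dr$ yields $v|S|\ge|S|\kappa^{-2}$, a contradiction. ∎

**Proof of Theorem 2.** Fix $S$, take $A,c$ from Lemma 3, and let $J\ge J_0$. Let $\theta_0\in S$ be the true value, and put
$$\xi=\widehat m-m(\theta_0),\qquad d=\max_j|\xi_j|,\qquad L=\nu(\theta_0)+w(\theta_0)\cdot\xi,\qquad D=A+\max_S|w|_1 .$$
By (2.4), the second entry of the minimum in (1.5) is at most
$$\nu(\theta_0)+\delta+Ad-c|\theta-\theta_0|. \tag{4.4}$$
Together with the choice $\theta=\theta_0$, this shows that $-Dd\le T-\nu(\theta_0)\le\delta+Ad$. Hence $|T-L|\le3Dd$ when $Dd>\delta$.

Suppose that $Dd\le\delta$. At $\theta=\theta_0$ the first entry is $L$ and the second is at least $L$, so $T\ge L$. If $|\theta-\theta_0|>2\delta/c$, then (4.4) is at most $L$. For the remaining $\theta$, the first entry minus $L$ equals
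$$\big[\nu(\theta)-\nu(\theta_0)-w(\theta)\cdot(m(\theta)-m(\theta_0))\big]+(w(\theta)-w(\theta_0))\cdot\xi .$$
The bracket is $o(\delta)$, by Taylor's formula at $\theta$ and the constraint in (1.4). The last term is $o(\delta)$, by continuity of $w$. Both estimates are uniform on $S$. Thus $0\le T-L\le o(\delta)$ in this case.

Take $\delta=M/\sqrt n$. Since $\mathbb E d^4\le CJ/n^2$,
$$\limsup_n\sup_{\theta_0\in S}n\,\mathbb E_{\theta_0}(T-L)^2\le9CJD^4/M^2 .$$

Now choose increasing compact sets $S_i$ whose interiors cover $\Theta$, and integers $J_i\ge i$ allowed by Lemma 3. Choose $M_i$, and then an increasing sequence $n_i$, so that:

- for $n\ge n_i$, the $i$-th estimator satisfies $n\,\mathbb E_\theta(T-L)^2\le1/i$ on $S_i$;
- the continuous function $\theta\mapsto\|\psi_{J_i,\theta}\|$ varies by at most $1/i$ between points of $S_i$ at distance at most $i/\sqrt{n_i}$.

Use the $i$-th estimator for $n_i\le n<n_{i+1}$. Since $L-\nu(\theta)$ is the sample mean of $\psi_{J_i,\theta}$, (4.1) gives (2.3). The two properties also give $R_n(\theta')\to V(\theta)$ uniformly for $\sqrt n|\theta'-\theta|$ bounded. ∎

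**Proof of Corollary 1.** We use the injectivity of fractional integration: if $r\in L^1(0,z)$ and $\int\phi_t^\gamma r\,dx=0$ for almost all $t<z$, then $r=0$. To see this, integrate up to an integer order by (1.2), and then differentiate.

By (1.2), $\nu(\theta)=\int_0^z(Q_\theta\phi_t^\gamma)\rho(t)\,dt$ with $\rho>0$. This gives the weak inequalities in $\mathbf C_2$. Injectivity and $\mathbf C_3$ make them strict. Also, $\bar g=g-\nu$ is feasible in (1.3), so $e\le1$. If $\bar g=\lambda\cdot\dot\ell_\theta$ below $z$, Lemma 1(b) gives $e=1$.

Otherwise, by injectivity, $t\mapsto\langle\phi_t^\gamma,\bar g\rangle$ is not a linear combination of the components of $t\mapsto\langle\phi_t^\gamma,\dot\ell_\theta\rangle$. So there is a bounded function $r$, with compact support in $(0,z)$, such that
$$\int r(t)\langle\phi_t^\gamma,\dot\ell_\theta\rangle\,dt=0,\qquad\int r(t)\langle\phi_t^\gamma,\bar g\rangle\,dt<0 .$$
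For small $\varepsilon>0$, the function $\int(\rho+\varepsilon r)(t)\,(\phi_t^\gamma-Q_\theta\phi_t^\gamma)\,dt$ is feasible and has smaller norm than $\bar g$. ∎

### 4.3 The critical case

Under $\mathbf C_4$ we use the variable $y=\log(x/z)$, so that $g(y)=(1-e^y)^\alpha\mathbf 1\{y<0\}$. Let $p$ and $F$ be the density and distribution function of $Y=\log(X/z)$. The scores satisfy
$$-p'/p=\dot\ell_\mu,\qquad-(yp)'/p=\mu\dot\ell_\mu+\sigma\dot\ell_\sigma. \tag{4.5}$$

We need a single-crossing fact. Let $\alpha\ge1$, and let $H$ be nonnegative to the left of a point $y_0$ and nonpositive to its right. Then
$$\int H\,d(-g)\ge0\quad\Longrightarrow\quad\int H\,d(-\phi_t^\alpha)\ge0\ \text{ for all }t\le z. \tag{4.6}$$
This is trivial if $y_0\ge0$. Otherwise, the ratio $r=(\phi_t^\alpha)'/g'$ is nonnegative and nonincreasing on $(-\infty,0)$, so $\int Hr\,d(-g)\ge r(y_0)\int H\,d(-g)$.

**Proof of Lemma 4.** Constants denoted by $C$ are uniform in $n$, $T$ and $\theta\in\operatorname{supp}\pi$.

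*Step 1: an increasing displacement.* Solve Stein's equation $-(v_0p)'=(g-\nu)p$ by
$$v_0(y)=-\frac1{p(y)}\int_{-\infty}^y(g-\nu)p .$$
Then $|v_0|p\le\min(F,1-F)$. Both $F$ and $1-F$ are log-concave, so $\min(F,1-F)|p'|\le p^2$. It follows that $|v_0'|=|g-\nu+v_0p'/p|\le2$.

Put $v=v_0+3y-\kappa$, where $\kappa$ is chosen so that $\int vp\,dg=0$. Explicitly,
$$\kappa=\frac{V_0+3Q_\theta(yg')}{Q_\theta g'}\quad(\alpha\ge1),\qquad\kappa=-\frac{V_0}{p(0)}\quad(\alpha=0).$$
Thus $\kappa$ is $C^1$ in $\theta$, $1\le v'\le5$ and $|v(y)|\le C(1+|y|)$. By (4.5), the function $u=-(vp)'/p$ has the required form, with $\lambda=(\kappa-3\mu,-3\sigma)$.

Integration by parts gives $\langle u,\phi_t^\alpha\rangle=\int(-vp)\,d(-\phi_t^\alpha)$, which vanishes at $t=z$. For $\alpha\ge1$ it is nonnegative by (4.6). For $\alpha=0$ it is nonnegative because $v\le v(0)=0$ on $(-\infty,0]$. This proves (a).

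*Step 2: a displacement that preserves the empirical index.* Let $\alpha\ge1$ until the last paragraph of the proof, and set $g'(0)=0$. For $\mathbf y\in\mathbb R^n$, a bar denotes an average over the coordinates. Let $d(\mathbf y)$ be the Kolmogorov distance between the empirical distribution function of $\mathbf y$ and $F$. It is Lipschitz for the maximum norm, with constant $\sup p$.

The functions $g'v$ and $yg'$ have bounded variation, $Q_\theta(g'v)=0$ and $Q_\theta(yg')>0$. So there is $c>0$ such that, on $\Omega=\{d<3c\}$, the average $\overline{yg'}$ is bounded away from zero and
$$\eta(\mathbf y)=-\,\overline{g'v}\,\big/\,\overline{yg'}\qquad\text{satisfies}\qquad|\eta|\le Cd\le\tfrac12 .$$
Although $\eta$ need not be continuous, it is $C^1$ along each ray from the origin, since no coordinate changes sign there. Write $\mathcal R\eta(\mathbf y)=\partial_a\eta(a\mathbf y)|_{a=1}$. The functions $y(g'v)'$ and $y(yg')'$ are bounded, so $|\mathcal R\eta|\le C$ on $\Omega$.

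Define $U_i(\mathbf y)=v(y_i)+\eta(\mathbf y)y_i$. By the choice of $\eta$,
$$\sum_ig'(y_i)U_i(\mathbf y)=0. \tag{4.7}$$

*Step 3: coherence as an integral inequality.* Let $\chi\ge0$ be Lipschitz with compact support in $\Omega$, and define
$$\operatorname{div}(\chi U)=\sum_i\partial_i\big(\chi\,v(y_i)\big)+n\chi\eta+\mathcal R(\chi\eta).$$
We claim that
$$\int\Delta\,\operatorname{div}(\chi U)\,d\mathbf y\le0. \tag{4.8}$$

Fix $n$ and $0<\varepsilon<1/2$. For small $\tau>0$, consider the samples
$$\mathbf y^+=\big(y_i+\tau v(y_i)\big)_i,\qquad\mathbf y^-=\big(1-\tau(\eta(\mathbf y)+\varepsilon)\big)\mathbf y .$$
Both keep the ranking of the coordinates, and $y_i^+-y_i^-$ is a nondecreasing function of $y_i$. Hence the empirical distribution function of $\mathbf y^+$ minus that of $\mathbf y^-$ has the sign pattern required in (4.6).

The function $g+\alpha y^2/2$ is convex, and $y^2g''$ is bounded. So, uniformly on the support of $\chi$,
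$$\widehat P_n(\mathbf y^+)-\widehat P_n(\mathbf y^-)\ge\tau\,\overline{g'v}+\tau(\eta+\varepsilon)\,\overline{yg'}-O(\tau^2)=\tau\varepsilon\,\overline{yg'}-O(\tau^2).$$
This is positive for small $\tau$. By (4.6), $\mathbf y^-\preceq\mathbf y^+$, and therefore
$$\int\chi(\mathbf y)\big[T(\mathbf y^+)-T(\mathbf y^-)\big]d\mathbf y\ge0 .$$

Change variables coordinate by coordinate in the first term, and along rays in the second. Divide by $\tau$ and let $\tau\downarrow0$. The difference quotients now fall on $\chi$ and the Jacobians. They are bounded and converge almost everywhere, so no smoothness of $T$ is needed. Letting $\varepsilon\downarrow0$ then gives $\int T\operatorname{div}(\chi U)\le0$.

Finally, integration by parts along coordinate lines and rays, together with (4.7), gives $\int\widehat P_n\operatorname{div}(\chi U)=0$. This proves (4.8).

*Step 4: the estimate.* Put $\omega=\min\{1,(2-d/c)_+\}$, and apply (4.8) to $\chi=\omega\prod_ip(y_i)$. This is justified by cutting off outside a large ball and using dominated convergence. With $G=-\sum_i\big(1+Y_ip'(Y_i)/p(Y_i)\big)$, we obtain
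$$\mathbb E_\theta\Big[\Delta\Big\{\omega\sum_iu(Y_i)+\omega\eta G-\omega\mathcal R\eta-U\cdot\nabla\omega\Big\}\Big]\ge0 .$$

The Dvoretzky–Kiefer–Wolfowitz inequality [13] states that $\mathbb P(d>r)\le2e^{-2nr^2}$. Hence $\|d\|_4\le Cn^{-1/2}$. By $\mathbf C_4$, $G$ is a sum of independent centred terms with finite fourth moments, so $\|G\|_4\le Cn^{1/2}$. It follows that $\|\omega\eta G-\omega\mathcal R\eta\|_2\le C$. These two terms thus contribute at most $C(\mathbb E_\theta\Delta^2)^{1/2}$.

The terms $U\cdot\nabla\omega$ and $(1-\omega)\sum_iu(Y_i)$ vanish unless $d\ge c$, an event of exponentially small probability. Their $L^2$ norms are at most $Cn$, so their $L^1$ norms are at most $C/n$. Since $|\Delta|\le1$, part (b) follows for $\alpha\ge1$.

For $\alpha=0$, the map $\mathbf y\mapsto\mathbf y^+$ lowers the incomes of the poor and leaves the headcount unchanged. Thus $\Delta(\mathbf y^+)\ge\Delta(\mathbf y)$ everywhere. The same change of variables, with $\eta=0$ and $\omega=1$, gives $\mathbb E_\theta[\Delta\sum_iu(Y_i)]\ge0$. ∎

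**Proof of Theorem 3.** Put $b(\theta)=\mathbb E_\theta\Delta$, so that $\dot b(\theta)=\mathbb E_\theta[\Delta\sum_i\dot\ell_\theta(X_i)]$. Expanding the square gives
$$\mathbb E_\theta(T-\nu)^2-\mathbb E_\theta(\widehat P_n-\nu)^2=\mathbb E_\theta\Delta^2+\frac2n\mathbb E_\theta\Big[\Delta\sum_iu_\theta(X_i)\Big]+\frac2n\lambda\cdot\dot b .$$
Let $D^2=\int\mathbb E_\theta\Delta^2\,\pi\,d\theta$. We integrate by parts in $\theta$, as in the van Trees inequality [10]. Since $|\operatorname{div}(\lambda\pi)|\le C\sqrt\pi$ and $\pi$ has compact support,
$$\Big|\int\lambda\cdot\dot b\,\pi\,d\theta\Big|=\Big|\int b\operatorname{div}(\lambda\pi)\,d\theta\Big|\le CD .$$
By Lemma 4(b), the integrated difference of risks is at least
$$D^2-\frac{CD}n-\frac C{n^2}\ge\frac{D^2}2-\frac{C'}{n^2}.\qquad∎$$

**Proof of Corollary 2.** The case $\gamma=\alpha$ follows from Lemmas 4(a) and 1(b).

The lognormal model satisfies $\mathbf C_3$, and its scores are polynomials in $y$. For $\alpha>0$, the function $g$ is bounded and nonconstant on $(-\infty,0)$, so it is not a polynomial there. Corollary 1 gives $e<1$ when $\gamma<\alpha$.

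Let $\gamma>\alpha$. For $\beta\in\{\alpha,\gamma\}$, let $M_\beta(t)$ be the barycentre of the positive measure $p\,d(-\phi_t^\beta)$. Then $M_\beta(t)\le\log(t/z)$. Also $M_\alpha(t)\le M_\alpha(z)$ for $t\le z$. This is immediate for $\alpha=0$, and for $\alpha\ge1$ it follows from (4.6) with $H=(M_\alpha(z)-y)p$.

By (1.2) with the exponents exchanged, $M_\gamma(t)$ is an average of $M_\alpha(t')$ over $0<t'<t$, with positive weights. So $M_\gamma(t)<M_\alpha(z)$. The function $M_\gamma$ is continuous on $(0,z]$ and tends to $-\infty$ at $0$. We may therefore choose $c$ with
$$\sup_{t\le z}M_\gamma(t)<c<M_\alpha(z).$$
By (4.5), $s=-((y-c)p)'/p$ is a linear combination of the scores. The inner product $\langle s,\phi_t^\beta\rangle$ has the sign of $c-M_\beta(t)$. Hence $\langle s,\psi\rangle\ge0$ for all $\psi\in\mathcal C_\theta$, whereas $\langle s,g\rangle<0$. A feasible $\psi$ in (1.3) would satisfy $\langle s,\psi\rangle=\langle s,g\rangle$. So none exists, and $V=\infty$. ∎

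**Proof of Theorem 4.** We return to the income variable $x$. Let $u_j\in L_0^2(Q_j)$ be bounded and vanish near $0$. Put $U_j(t)=Q_j(u_j\mathbf 1\{x<t\})$, and suppose that $U_2(z)>U_1(z)$. For large $n$,
$$F_1+U_1/\sqrt n\le F_2+U_2/\sqrt n\quad\text{on }(0,z].$$
Indeed, both $U_j$ vanish near $0$, $U_2>U_1$ near $z$, and $F_2-F_1$ is bounded away from zero in between.

The quantile coupling therefore orders samples from the two laws $(1+u_j/\sqrt n)Q_j$. By Le Cam's third lemma, $\sqrt n(T_n-\nu)$ has under these laws normal limits with means $Q_j(\psi_ju_j)$. Coherence orders these limits stochastically, so $Q_2(\psi_2u_2)\ge Q_1(\psi_1u_1)$.

Thus the linear form $Q_2(\psi_2u_2)-Q_1(\psi_1u_1)$ is nonnegative wherever the nonzero linear form $U_2(z)-U_1(z)$ is positive. It is therefore a nonnegative multiple of that form. The pairs $(u_1,u_2)$ considered are dense in $L_0^2(Q_1)\times L_0^2(Q_2)$, and the conclusion follows. ∎

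## References

1. A. B. Atkinson, On the measurement of poverty, *Econometrica* 55 (1987), 749–764.
2. A. Berg and D. N. Politis, CDF and survival function estimation with infinite-order kernels, arXiv:0903.3014.
3. P. J. Bickel and E. L. Lehmann, Descriptive statistics for nonparametric models II. Location, *Ann. Statist.* 3 (1975), 1045–1069.
4. Y. Ciss, E. Deme and H. Dhaker, Some improvement on non-parametric estimation of income distribution and poverty index, arXiv:1909.06476.
5. F. A. Cowell and M.-P. Victoria-Feser, Poverty measurement with contaminated data: a robust approach, *European Econom. Rev.* 40 (1996), 1761–1771.
6. J.-Y. Duclos, D. E. Sahn and S. D. Younger, Robust multidimensional poverty comparisons, *Econom. J.* 116 (2006), 943–968.
7. O. Y. Feng, Y.-C. Kao, M. Xu and R. J. Samworth, Optimal convex M-estimation via score matching, arXiv:2403.16688.
8. J. Foster, J. Greer and E. Thorbecke, A class of decomposable poverty measures, *Econometrica* 52 (1984), 761–766.
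9. J. E. Foster and A. F. Shorrocks, Poverty orderings, *Econometrica* 56 (1988), 173–177.
10. R. D. Gill and B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, *Bernoulli* 1 (1995), 59–79.
11. F. R. Hampel, E. M. Ronchetti, P. J. Rousseeuw and W. A. Stahel, *Robust Statistics: The Approach Based on Influence Functions*, Wiley, 1986.
12. P. T. von Hippel, S. V. Scarpino and I. Holas, Robust estimation of inequality from binned incomes, arXiv:1402.4061.
13. P. Massart, The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, *Ann. Probab.* 18 (1990), 1269–1283.
14. R.-D. Reiss, Nonparametric estimation of smooth distribution functions, *Scand. J. Statist.* 8 (1981), 116–119.
15. A. Sen, Poverty: an ordinal approach to measurement, *Econometrica* 44 (1976), 219–231.
16. A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998.
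17. J. Ziv and M. Zakai, Some lower bounds on signal parameter estimation, *IEEE Trans. Inform. Theory* 15 (1969), 386–391.
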